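# Thresholds for Closed-Form Structure Reconstruction of a Generic NDS from Its Transfer Function Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when the subsystem interactions of a networked dynamic system (NDS) can be computed from its transfer function matrix by a formula, meaning a sequence of block additions, multiplications and inversions that does not depend on the network size. The subsystems are known and generic, of order $n$, with $m$ internal inputs and outputs and $p<m$ external inputs and outputs. The interactions are generic and unconstrained. The structure is shown to be globally identifiable when $n\ge (m+p)(m^2+1)$. For orders $n\ge m^2$ divisible by $p$ and by $m-p$, a formula for heterogeneous networks exists if $2p>m$, and does not exist if $2p<m$. Repeating subsystems changes the answer. With a fixed number of equally represented subsystem types, a formula exists even for $p=1$, provided that $n$ is large enough. For identical subsystems with $p=1$, the transition occurs at $n=m^{(1+o(1))m^2}$ as $m\to\infty$. The impossibility results need no complexity hypothesis, but they concern formulas and not arbitrary algorithms.

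## I. Introduction

In a networked dynamic system (NDS), subsystems can often be modeled one at a time, while their interactions must be inferred from experiments on the whole network. A common strategy first estimates an overall model and then extracts the subsystem connection matrix (SCM) from it. The second step raises two questions: whether the model determines the SCM, and how the SCM can be computed.

Zhou and Yin [1] answer both questions for a well-posed time domain model given in the subsystems' own coordinates. Under two rank conditions on each subsystem, the SCM is given by a short matrix formula that is valid for every network size. Experiments, however, determine only a transfer function matrix (TFM), and reconstruction from a TFM is left open in [1].

Several related results are available. Identifiability is proved in [2] under normal rank conditions that require at least as many external as internal channels. In [3], it is characterized when all node outputs are measured, and the interactions are recovered through a generalized Sylvester equation. Reconstruction of a dynamical structure function from a TFM and prior information is treated in [4]. For general gray-box models, parameters are recovered by nonconvex optimization or its relaxations [5], [6], and recovery from interpolation data is studied in [7]. These works do not decide whether a formula like that of [1] exists when both actuators and sensors are scarce.

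This paper considers generic subsystems of order $n$, with $m$ internal and $p<m$ external channels in each direction, and a generic unconstrained SCM. The results are as follows.

- The structure is globally identifiable at every network size when $n\ge(m+p)(m^2+1)$.
- Let $n\ge m^2$ be divisible by $p$ and by $m-p$. A reconstruction formula for heterogeneous networks exists if $2p>m$. None exists if $2p<m$, however large $n$ is.
- With $T$ equally represented subsystem types, a formula exists when $n\ge(20Tm)^{T(m+p)^2}$. For $T=p=1$, the logarithm of this bound is asymptotically optimal as $m\to\infty$.

Thus a generic NDS can be identifiable without being reconstructible in closed form. The reason is that the coefficient blocks of its TFM may satisfy no rational matrix identity, although they greatly outnumber the unknown blocks.

The proofs use the free skew field [8]–[11]. The dimension counts are in the spirit of Hrushovski's predimension [12]. The rank estimates adapt ideas on blow-ups of matrix spaces [10], [13], dimension expanders [15] and scaled design matrices [16].

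Section II gives the model and preliminary results. Section III treats identifiability, Section IV heterogeneous networks, and Section V networks with few subsystem types. An example and concluding remarks follow. The longer proofs are in the appendix.

The following notation is used. $\mathcal P_k$ is the space of complex polynomials in $\lambda$ of degree at most $k$, and $\mathcal V^*$ is the dual of a vector space $\mathcal V$. Dimensions are taken over $\mathbb C$. MVP stands for matrix valued polynomial and FCR for full column rank. A square MVP is monic if its leading coefficient is $I$. "Almost every" refers to Lebesgue measure.

## II. Problem Formulation and Preliminaries

The $i$-th subsystem and the interactions are described by

$$
\begin{bmatrix}\lambda x(i)\\ z(i)\\ y(i)\end{bmatrix}
=\begin{bmatrix}A_{xx}(i)&B_{xv}(i)&B_{xu}(i)\\ C_{zx}(i)&D_{zv}(i)&D_{zu}(i)\\ C_{yx}(i)&D_{yv}(i)&D_{yu}(i)\end{bmatrix}
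\begin{bmatrix}x(i)\\ v(i)\\ u(i)\end{bmatrix},\qquad v=\Phi z, \tag{1}
$$

in which $\lambda$ is differentiation or the forward shift, and $\Phi$ is the SCM. The real system matrix in (1) is denoted by $\theta_i$. A generic descriptor subsystem whose matrix $E$ has rank $n$ reduces to a generic subsystem (1) when its algebraic states are eliminated. The following assumption holds throughout.

**A1)** The vector $x(i)$ has dimension $n$, the vectors $v(i),z(i)$ have dimension $m$, and $u(i),y(i)$ have dimension $p$, with $1\le p<m$. Every element of $\Phi$ is unknown.

With the block diagonal subsystem TFMs $G_{yu},G_{yv},G_{zu},G_{zv}$, the NDS is regular if $\det(I-\Phi G_{zv})\not\equiv0$. Its TFM is then

$$H(\lambda,\Phi)=G_{yu}+G_{yv}(I-\Phi G_{zv})^{-1}\Phi G_{zu}.\tag{2}$$

*Frequency domain data* are finitely many Markov parameters of $H$ and values $H(\mu,\Phi)$, with $\mu$ not an eigenvalue of the NDS.

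A *library* is a tuple $\theta=(\theta_1,\dots,\theta_T)$. The NDS $\Sigma_N(\theta,\Phi)$ contains $N$ copies of each $\theta_i$. Put $\bar m=Tm$ and $\bar p=Tp$. Grouping the copies makes $\Phi$ an $\bar m\times\bar m$ array, and $H$ a $\bar p\times\bar p$ array, of $N\times N$ blocks.

**Definition 1.** A *formula* is a finite program on $N\times N$ matrices that does not depend on $N$. Each step produces a complex multiple of $I_N$, a sum or product of earlier matrices, or a block of the inverse of a square array of earlier matrices.

**Definition 2.**

- A library $\theta$ is *reconstructible in closed form* if one formula maps the blocks of the frequency domain data of $\Sigma_N(\theta,\Phi)$ to those of $\Phi$, for all large $N$ and almost every $\Phi$. The formula and the frequencies may depend arbitrarily on $\theta$.
- For an NDS of $N$ arbitrary subsystems, group the signals by channel. Each entry of the system matrix then gives a diagonal $N\times N$ matrix. A *universal formula* maps these matrices and the blocks of the data to the blocks of $\Phi$, for all large $N$ and almost every $(\theta_1,\dots,\theta_N,\Phi)$.

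A formula costs $O(N^3)$ operations. The reconstruction in [1] is a formula, and so are realization and matrix fraction computations performed by block elimination. Transposition of data blocks, eigenvalue decomposition, vectorization and iteration to convergence are not among the permitted steps.

Three standard facts are needed about the free skew field on noncommuting variables $x_1,\dots,x_M$ over $\mathbb C$ [8]–[11].

**F1)** A formula can be evaluated in the free skew field if and only if it can be evaluated at some matrix tuple. It can then be evaluated at almost every tuple of each large size. Its result is zero if and only if all these evaluations vanish.

**F2)** A possibly rectangular pencil $L_0+\sum x_iL_i$ has a nonzero right kernel over the free skew field if and only if it has a *shrunk subspace*. This is a complex subspace $\mathcal V$ with $\dim\sum_{i\ge0}L_i\mathcal V<\dim\mathcal V$. A square pencil without one is called *full*.

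**F3)** Let $h=(h_1,\dots,h_M)$ lie in a division algebra over $\mathbb C$. If every full pencil is invertible at $h$, then $x\mapsto h$ extends to an embedding of the free skew field. Such a tuple is called *free*.

Let $\mathbb D$ be the free skew field on the entries of an $\bar m\times2\bar m$ matrix $\Pi=[\Pi_v\ \ \Pi_z]$. Define

$$\boldsymbol\Phi=-\Pi_v^{-1}\Pi_z,\qquad \mathscr L=\ker\Pi=\{\mathrm{col}(v,z)\in\mathbb D^{2\bar m}: v=\boldsymbol\Phi z\}.$$

Connecting a library through $\boldsymbol\Phi$ gives a system over $\mathbb D$. By F1), the library is reconstructible in closed form exactly when the entries of $\boldsymbol\Phi$ lie in the skew subfield generated over $\mathbb C$ by the data of this system. Also by F1), a matrix computed from $\boldsymbol\Phi$ is invertible whenever it is defined and invertible at $\Phi=0$.

For a set $\mathcal U$ of vectors over $\mathbb D$, let $\langle\mathcal U\rangle\subset\mathbb D$ be the complex span of all their coordinates.

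**Lemma 1.** Every nonzero finite dimensional complex subspace $\mathcal U\subset\mathscr L$ satisfies $\dim\langle\mathcal U\rangle>\bar m\dim\mathcal U$.

**Proof.** Expand a basis of $\mathcal U$ in a basis $\xi_l$ of $\mathcal N=\langle\mathcal U\rangle$, as $w_k=\sum_lw_{kl}\xi_l$ with $w_{kl}\in\mathbb C^{2\bar m}$. The pencil $[\Pi w_{kl}]$ annihilates $\xi$, so it has a shrunk subspace $\mathcal V\subset\mathcal N^*$.

Let $\mathcal N_1=\mathcal V^\perp$, and let $\mathcal U_1\subsetneq\mathcal U$ consist of the vectors with all coordinates in $\mathcal N_1$. The images of $\mathcal V$ under the coefficients of the pencil span $\mathbb C^{\bar m}\otimes\mathcal U_1^\perp$. Hence $\dim\mathcal N/\mathcal N_1>\bar m\dim\mathcal U/\mathcal U_1$. By induction, $\dim\mathcal N_1\ge\bar m\dim\mathcal U_1$. Adding these inequalities completes the proof. ◇

**Lemma 2.** Let $h\in\mathbb D^M$ be computed from $\boldsymbol\Phi$ by a formula.

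(a) The tuple $h$ is free if every nonzero finite dimensional complex subspace $\mathcal S\subset\mathbb D$ satisfies
$$\dim\Big(\mathcal S+\sum_i h_i\mathcal S\Big)>M\dim\mathcal S.\tag{3}$$

(b) If $h$ is free and $M>\bar m^2$, then no formula computes $\boldsymbol\Phi$ from $h$.

(c) Suppose that the formula for $h$ also uses a vector $\vartheta$ of scalar parameters. The values of $\vartheta$ for which $h$ is defined and free form a countable intersection of Zariski open sets.

The proof is given in the appendix.

Finally, consider $\lambda x=Ax+Bu$ over $\mathbb C$ or $\mathbb D$. A polynomial input $\sum u_k\lambda^k$ has a polynomial state exactly when $\sum A^kBu_k=0$. Suppose that $[B\ \cdots\ A^{\nu-1}B]$ is square and invertible. Then a unique monic MVP $U$ of degree $\nu$ has a polynomial state $X$, and every input with a polynomial state is $Uf$ for a polynomial vector $f$. The trajectory driven by $U$ is called the *basic trajectory*. Over $\mathbb C$, every monic $U$ occurs, and the rows of $X$ form a basis of the polynomial rows of degree below $\nu$ [19].

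## III. NDS Structure Identifiability

A subsystem of order $n\ge(m+p)k$ can take arbitrary TFM values at $k$ distinct frequencies. To see this, use $\sum_{j=1}^kM_j/(\lambda-a_j)$ and the invertibility of Cauchy matrices.

Let $q=T(m+p)^2$, and let $s\in\mathbb C^q$ list possible values of all entries of the $T$ subsystem TFMs. Write $G[s]$ for the corresponding matrices and $H[s,\Phi]$ for the resulting value of (2).

**Theorem 1.** Let $n\ge(m+p)(m^2+1)$ and $T,N\ge1$. For almost every $(\theta,\Phi)$, no other SCM giving a regular NDS yields the TFM of $\Sigma_N(\theta,\Phi)$.

**Proof.** Put $k=m^2+1$. For every subsystem choose $G_{zv}=0$, $G_{yv}=e_1e_a^\top$ and $G_{zu}=e_be_1^\top$. The $m^2$ choices of $(a,b)$ together display every block of $\Phi$. By the fibre dimension theorem, for generic $(s_1,\dots,s_{k-1},\Phi)$ only finitely many $\Psi$ satisfy $H[s_j,\Psi]=H[s_j,\Phi]$ for all $j<k$.

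The same choices show that $H[\cdot,\Psi]\not\equiv H[\cdot,\Phi]$ when $\Psi\ne\Phi$. A generic $s_k$ therefore excludes every such $\Psi$. Hence the constructible set of tuples $(s_1,\dots,s_k,\Phi)$ admitting a second solution lies in a proper algebraic set.

The map $(\theta,\lambda_1,\dots,\lambda_k)\mapsto(s_1,\dots,s_k)$ is dominant. Thus uniqueness holds wherever some nonzero polynomial $\chi(\theta,\Phi,\lambda_1,\dots,\lambda_k)$ does not vanish. For almost every $(\theta,\Phi)$, $\chi$ is not identically zero in the frequencies. Given a regular $\Psi$ with the same TFM, choose frequencies with $\chi\ne0$ at which both versions of (2) are defined. Then $\Psi=\Phi$. ◇

The case $N=1$ is a fully heterogeneous NDS. Separating parameters by generic experiments is a familiar device; compare [17].

**Remark 1.** Theorem 1 disagrees with a literal reading of Theorem 2 in the arXiv version of [1]. The MVP $X-\Phi_0Y$ used there is square and nonsingular, so the resulting test matrix has no rows. That criterion is not used in this paper.

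## IV. SCM Reconstruction

This section adopts a further assumption.

**A2)** $n\ge m^2$, and both $\nu=n/p$ and $\kappa=n/b$ are integers, in which $b=m-p$.

**Theorem 2.** Under A1) and A2), a universal formula exists if $2p>m$, and no universal formula exists if $2p<m$.

The second statement follows from a stronger one. For a generic library, the system over $\mathbb D$ with input $u$ has a basic trajectory of degree $\nu$, because it has one at $\Phi=0$. Write its input and output as

$$U=\lambda^\nu I+\sum_{k<\nu}U_k\lambda^k,\qquad Y=\sum_{k\le\nu}Y_k\lambda^k,\qquad H=YU^{-1}.$$

Let $h$ list the $M=(2\nu+1)\bar p^2$ entries of these coefficients.

**Theorem 3.** Assume A1), A2) and $2p<m$. There is a $T_0$ such that, for every $T\ge T_0$ and almost every library of $T$ subsystems, the tuple $h$ is free. Such a library is not reconstructible in closed form.

The proof is deferred to the appendix.

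**Proof of Theorem 2.** Let $2p>m$. A generic subsystem has three properties.

(i) Its controllability and observability matrices with $\nu$ blocks, formed from $(A_{xx},B_{xu},C_{yx})$, are invertible.

(ii) The map $(x,v)\mapsto((\lambda I-A_{xx})x-B_{xv}v,\ C_{yx}x+D_{yv}v)$ is injective on polynomials with $\deg x<\nu$ and $\deg v\le\nu$.

For an example satisfying (ii), take $C_{yx}=0$ and $D_{yv}=[I\ \ 0]$, and let $B_2$ be the last $b$ columns of $B_{xv}$. Since $b<p$ and $\nu\ge m$, the matrix $[B_2\ \cdots\ A_{xx}^\nu B_2]$ has at most $n$ columns. It can therefore be chosen of FCR.

(iii) The first $m$ columns of the coefficient matrix of $z$ along its basic trajectory form an invertible matrix. Indeed, $C_{zx}X+D_{zu}U$ can be any $m\times p$ MVP of degree at most $\nu$.

Let $H_k$ be the Markov parameters of the NDS. The formula has three steps.

1. With $U_\nu=I$, solve $\sum_{k=0}^\nu H_{l+k}U_k=0$ for $l=1,\dots,\nu$. Put $Y_j=\sum_{k\ge j}H_{k-j}U_k$. These are the external signals of the basic trajectory of the NDS.
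2. For each subsystem, solve (1) for the state and internal input of this trajectory, using a fixed nonsingular submatrix from (ii). Then compute its internal output.
3. Let $V$ and $Z$ be the first $m$ block columns of the coefficient matrices of the internal input and output. Return $\Phi=VZ^{-1}$.

Every inverted matrix is nonsingular at $\Phi=0$ by (i)–(iii), and hence almost everywhere.

Now let $2p<m$, and suppose that a universal formula exists. For large $T$ and almost every library $\theta$, it is defined at some SCM $\Phi_0$ for these $T$ subsystems. It is then defined at $\Sigma_N(\theta,\Phi_0\otimes I_N)$, and so at $\Sigma_N(\theta,\Phi)$ for almost every $\Phi$. By continuity, it is correct wherever it is defined. Splitting its matrices into $T\times T$ arrays of blocks shows that $\theta$ is reconstructible in closed form. This contradicts Theorem 3. ◇

A test for consistency of a time domain model with the NDS structure is also given in [1]. In the frequency domain, Theorem 3 rules out tests based on the vanishing of a formula.

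**Corollary 1.** Take a library for which $h$ is free. Suppose that a formula in the data vanishes for almost every $\Phi$ and all large $N$. Then, for all large $N$, it vanishes for almost every $\bar pN\times\bar pN$ TFM $YU^{-1}$ with $U$ monic of degree $\nu$ and $\deg Y\le\nu$.

**Proof.** The data are formulas in $h$, so the claim follows from F3) and F1). ◇

## V. Some Particular Situations

Many networks contain only a few types of subsystems. In this case a formula can exist even with one actuator and one sensor per subsystem. The tool is a uniqueness property of Padé interpolation. Below, $\mathbb D[s]$ is the polynomial ring in central variables $s$.

**Lemma 3.** Let $\eta=\eta_0+\alpha\Lambda^{-1}\beta$ be scalar, with $\eta_0,\alpha,\Lambda,\beta$ over $\mathbb D[s]$. Suppose that $\Lambda x=\beta a$ and $\tilde x\Lambda=\tilde a\alpha$ have polynomial solutions with $a,\tilde a\neq0$. Suppose also that $a$, $\tilde a$, $c=\eta_0a+\alpha x$ and $\tilde c=\tilde a\eta_0+\tilde x\beta$ have degree at most $d$.

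Let $\Lambda$ be invertible at complex points $s_j$ that do not all lie on a hypersurface of degree at most $2d$. Let $\mathbb D_0$ be the skew subfield generated by the $\eta(s_j)$. Then $\eta(s_0)\in\mathbb D_0$ whenever $\Lambda(s_0)$ is invertible. In one variable, the coefficients of the expansion of $\eta$ at infinity also lie in $\mathbb D_0$.

**Proof.** The linear equations $\eta(s_j)a'(s_j)=c'(s_j)$, for polynomials of degree at most $d$, have a nonzero solution over $\mathbb D$. They therefore have one over $\mathbb D_0$, and necessarily $a'\ne0$.

The polynomial $\tilde ca'-\tilde ac'$ vanishes at every $s_j$, so it is zero. Thus $\tilde a(\eta a'-c')=0$ in the ring of power series at $s_0$. This ring has no zero divisors, so $\eta a'=c'$.

Apply a right $\mathbb D_0$-linear projection $\pi:\mathbb D\to\mathbb D_0$ to all coefficients. Then $(\eta-\pi\eta)a'=0$, and hence $\eta=\pi\eta$. The same argument applies to Laurent series at infinity. ◇

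**Theorem 4.** Put $d=\bar mq+1$. A library is reconstructible in closed form if the $q$ entries of its subsystem TFMs satisfy no nonzero polynomial relation of degree at most $2d$. This holds for almost every library when
$$n\ge(20Tm)^{T(m+p)^2}.$$

**Proof.** Each entry of $H[s,\boldsymbol\Phi]$ has the form of Lemma 3, with $\Lambda=I-G_{zv}[s]\boldsymbol\Phi$ and with $\eta_0,\alpha,\beta$ linear in $s$. Seek $x$ and $a$ of degree at most $d-1$. As in the classical proof of the Ore condition, there are more unknowns than equations:

$$(\bar m+1)\binom{d-1+q}{q}>\bar m\binom{d+q}{q}.$$

A nonzero solution has $a\ne0$ because $\Lambda(0)=I$. The left equation is handled in the same way.

By hypothesis, the subsystem TFM values at some $k=\binom{2d+q}{q}$ frequencies lie on no hypersurface of degree at most $2d$. By Lemma 3, the NDS responses at these frequencies generate $H[s,\boldsymbol\Phi]$ for every $s$. The choices of $s$ in the proof of Theorem 1 then give $\boldsymbol\Phi$.

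Finally, $k\le(10\bar m)^q$ and $m+p\le2^q$. At the stated orders, a library can therefore take arbitrary values at $k$ frequencies. The hypothesis thus holds generically. ◇

For identical subsystems, this very large order is necessary.

**Theorem 5.** Let $T=p=1$ and $K=10^{15}$. If $m$ is sufficiently large and
$$m^2\le n\le(m/K-1)^{(m-K)^2},$$
then almost every subsystem of order $n$ fails to be reconstructible in closed form.

The proof is postponed to the appendix, and the constant $K$ has not been optimized. For $T=p=1$, the orders in Theorems 4 and 5 both have logarithm $(1+o(1))m^2\log m$. Identifiability, by contrast, holds from order $O(m^3)$.

## VI. An Illustrative Example

Consider $N$ generic subsystems with $m=3$, $p=1$ and $n=40$. The SCM has $9N^2$ unknown elements, while a general $N\times N$ TFM of order $40N$ has $81N^2$ parameters. Theorem 1 shows that the TFM determines almost every SCM. Nevertheless, Theorem 2 shows that no universal formula computes it, and that raising $n$ to a larger even value does not help.

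Now give each subsystem a second actuator and a second sensor. Then $2p>m$, and the three steps in Section IV recover almost every SCM from $H_0,\dots,H_{40}$.

## VII. Concluding Remarks

For generic subsystems and interactions, identifiability and closed-form reconstructibility have different thresholds. Under A2), a heterogeneous NDS has a reconstruction formula when $2p>m$ and has none when $2p<m$. For identical subsystems with one actuator and one sensor, a formula becomes available at order $m^{(1+o(1))m^2}$.

The boundary case $2p=m$ and the orders excluded by A2) are not settled here. Sparse SCMs and algorithms outside Definition 1 also remain to be studied.

## Appendix: Proof of Some Technical Results

**Proof of Lemma 2.** (a) Suppose that a square pencil satisfies $L(h)\xi=0$ with $\xi\ne0$. Write $\xi=C\xi'$, in which $C$ is a complex matrix of FCR and the entries of $\xi'$ form a basis of $\mathcal S=\langle\xi\rangle$. Put $h_0=1$.

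The rows of $[L_0C\ \cdots\ L_MC]$ are linear relations among the $(M+1)\dim\mathcal S$ elements $h_i\xi'_k$. By (3), this matrix has rank below $\dim\mathcal S$. Hence the range of $C$ is a shrunk subspace, and $L$ is not full.

(b) Suppose that $h=f(\boldsymbol\Phi)$ and $\boldsymbol\Phi=g(h)$ for formulas $f$ and $g$. By F3), $f(g(x))=x$ in the free skew field. By F1), for large $N$ the map $f$ has a dense image in a space of dimension $MN^2$. Its domain has dimension $\bar m^2N^2$, which is a contradiction.

(c) Fix a pencil size. By F1), the pairs $(\vartheta,L)$ for which $L(h)$ is defined and invertible form a Zariski open set. The full pencils also form a Zariski open set. Hence the set $\mathcal O$ of parameters that work for every full pencil of this size is constructible.

Let $\mathcal C$ be the compact set of pencils with $\|L\|=1$ and $\|PLQ\|\ge1/2$ whenever $\det P=\det Q=1$. A pencil with a shrunk subspace can be scaled to zero by such transformations, so all members of $\mathcal C$ are full.

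Conversely, a full pencil has a nonzero invariant $\det(L_0\otimes I+\sum L_i\otimes X_i)$. Its orbit therefore stays away from zero, and a multiple of some member of the orbit lies in $\mathcal C$.

It thus suffices to test the pencils in $\mathcal C$. By compactness, $\mathcal O$ is open in the Euclidean topology. Being constructible, it is Zariski open. Intersecting over all sizes proves the claim. ◇

Two lemmas prepare for Theorem 3. Let $\mathcal V,\mathcal V'$ be finite dimensional. A linear map $F:\mathcal P_\kappa\to\mathrm{Hom}(\mathcal V,\mathcal V')$ is called *doubling* if
$$\dim\sum_fF(f)\mathcal V_1\ge2\dim\mathcal V_1\quad\text{for every subspace }\mathcal V_1\subset\mathcal V.$$
For a $k\times l$ matrix $\mathsf A$ over $\mathcal P_\kappa$, define $F[\mathsf A]:\mathcal V^k\to\mathcal V'^{\,l}$ by $(\xi_c)_c\mapsto(\sum_cF(\mathsf A_{ca})\xi_c)_a$.

**Lemma 4.** If $F$ is doubling, $m\ge3$ and $2b>m$, then a generic $2m\times b$ matrix $\mathsf A$ satisfies $\operatorname{rank}F[\mathsf A]\ge(m+0.1)\dim\mathcal V$.

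**Proof.** Let $\rho=\dim\mathcal V>0$, and let $r(k,l)$ be the generic rank for size $k\times l$. For generic $\mathsf A$, let $\mathcal V_1$ be the projection of $\ker F[\mathsf A]$ onto the last factor. Let $\mathcal V_1'$ consist of the $\xi$ for which $(0,\dots,0,\xi)$ lies in the range. Then

$$\dim\mathcal V_1=\rho-r(k,l)+r(k-1,l),\qquad \dim\mathcal V_1'=r(k,l)-r(k,l-1).$$

In a linear space of matrices, every member maps the kernel of a member of maximal rank into the range of that member. Applying this to the last corner block gives $F(f)\mathcal V_1\subset\mathcal V_1'$ for all $f$. Hence $\dim\mathcal V_1'\ge2\dim\mathcal V_1$. With $\varepsilon(k,l)=l-r(k,l)/(2\rho)$, this reads

$$3\varepsilon(k,l)\le2\varepsilon(k-1,l)+\varepsilon(k,l-1),\qquad \varepsilon(k,0)=0,\quad\varepsilon(0,l)=l.$$

Induction gives $\varepsilon(k,l)\le2^{l-1}(4/5)^k$. It also gives $\varepsilon(k,1)\le(2/3)^k$ and $\varepsilon(k,2)\le(2+k/3)(2/3)^k$.

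Take $l=\lfloor m/2\rfloor+1\le b$. The first bound gives $\varepsilon(2m,l)<0.68$ for even $m\ge4$, and $\varepsilon(2m,l)<0.43$ for odd $m\ge5$. For $m=3$, the last bound gives $\varepsilon(6,2)<0.36$. In every case $r(2m,b)\ge r(2m,l)\ge(m+0.1)\rho$. ◇

**Lemma 5.** Assume A2) and $2p<m$. For every large $T$, there are a library and $2m\times b$ MVPs $\mathsf A_i,\mathsf B_i$ of degree $\kappa$ with the following properties. Here $w=\mathrm{col}(v(i),z(i))$.

(a) With $v(i)=0$, subsystem $i$ has a basic trajectory of degree $\nu$. If $Z$ is its internal output, the rows of $Z,\lambda Z,\dots,\lambda^\kappa Z$ span $\mathcal P_{\nu+\kappa}^{1\times p}$.

(b) Every polynomial trajectory of subsystem $i$ with $u=y=0$ has $w=\mathsf A_if$, with $\deg f\le\deg w-\kappa$.

(c) Every polynomial trajectory of subsystem $i$ satisfies $\mathsf B_i^\top w=0$.

(d) For every doubling $F$, both $\sum_i\operatorname{rank}F[\mathsf A_i]$ and $\sum_i\operatorname{rank}F[\mathsf B_i]$ are at least $\bar m\dim\mathcal V$.

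**Proof.** Property (a) is a Zariski open condition. For an example, take $D_{zu}=\mathrm{col}(I,0)$ and $C_{zx}=\mathrm{col}(0,C)$, with $(A_{xx},B_{xu},C)$ generic. The span contains the rows of $\lambda^kU$ and of $CA_{xx}^kX$ for $k\le\kappa$. Since $b\kappa=n$, it contains all rows of $X$, and so it is the whole space.

For (b), write $D_{yv}=[D_1\ \ D_2]$ with $D_1$ square, and split $v=\mathrm{col}(v',v'')$ and $B_{xv}=[B_1\ \ B_2]$ accordingly. Eliminate $v'=-D_1^{-1}(C_{yx}x+D_2v'')$. Generically, the remaining system with input $v''$ has a basic trajectory of degree $\kappa$. Its signal $w$ is the required matrix $\mathsf A$, which is rational in the subsystem parameters.

Taking $B_1=0$ and $D_1=I$ shows that every MVP of degree $\kappa$ with a monic $v''$ block occurs in this way. Right multiplication of $\mathsf A$ by a constant invertible matrix preserves the rank of $F[\mathsf A]$. Hence, for each fixed $F$, a generic subsystem attains the bound of Lemma 4.

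Apply the same construction to the transposed subsystem. It gives $\tilde V$ and $\tilde Z$ with $G_{zu}^\top\tilde V=0$ and $\tilde Z=G_{zv}^\top\tilde V$. Then $\mathsf B=\mathrm{col}(-\tilde Z,\tilde V)$ satisfies (c) and the same generic rank bound.

It remains to choose one library for all $F$. After denominators are cleared, $\mathsf A$ and $\mathsf B$ are polynomials of some degree $D$ in the $\sigma=(n+m+p)^2$ subsystem parameters.

Consider a univariate MVP of degree at most $D$ and normal rank $r$, over any field. A nonzero $r\times r$ minor vanishes at each point to an order at least the rank drop there. The average rank over $g$ points is therefore at least $(1-D/g)r$.

Apply this to one parameter at a time. Over a product grid of $g^\sigma$ subsystems, the average rank is at least $(1-D/g)^\sigma(m+0.1)\dim\mathcal V$. Choose $g$, independently of $F$, so that this is at least $(m+0.05)\dim\mathcal V$. Translate the grid into the open set where the constructions above are valid. Repeat it as often as possible, and fill the fewer than $g^\sigma$ remaining places with any of its points. For large $T$, this gives (d). ◇

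**Proof of Theorem 3.** By Lemma 2(a) and (c), freeness follows once (3) is proved for the library of Lemma 5.

Let $W(\lambda)$ be the signal $\mathrm{col}(v,z)$ of the basic trajectory over $\mathbb D$. The columns of its coefficients lie in $\mathscr L$. Given $\mathcal S$, put
$$\mathcal E=\mathcal S^{\bar p},\qquad \mathcal T_j=\mathcal E\otimes\mathcal P_j^*.$$
A polynomial $f\in\mathcal P_k$ maps $\mathcal T_j$ to $\mathcal T_{j-k}$ by $\xi\otimes\ell\mapsto\xi\otimes\ell(f\,\cdot)$. Define
$$\omega:\mathcal T_\nu\to\mathscr L,\qquad \omega(\xi\otimes\ell)=\ell(W)\xi,$$
and let $\mathcal R=\ker\omega$.

*Step 1. Every subspace $\mathcal Z\subset\mathcal T_{\nu+\kappa}$ satisfies $\dim\mathcal Z\le2\dim\omega(\mathcal P_\kappa\mathcal Z)$.*

Take a counterexample for which $\mathcal U=\omega(\mathcal P_\kappa\mathcal Z)$ has minimal dimension. The map $\zeta\mapsto(\omega(\lambda^k\zeta))_{k\le\kappa}$ is given by a matrix over $\mathbb D$. By Lemma 5(a), this matrix is of FCR at $\Phi=0$. The map is thus injective, and $\mathcal U\ne0$.

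Let $F(f):\mathcal U^*\to\mathcal Z^*$ be the transpose of $\zeta\mapsto\omega(f\zeta)$. For $0\ne\mathcal V_1\subset\mathcal U^*$, the annihilator of $\sum_fF(f)\mathcal V_1$ is
$$\{\zeta\in\mathcal Z:\omega(\mathcal P_\kappa\zeta)\subset\mathcal V_1^\perp\}.$$
By minimality, its dimension is at most $2\dim\mathcal V_1^\perp$. Since $\dim\mathcal Z>2\dim\mathcal U$, the map $F$ is doubling.

Consider the surjection $\mathcal U^{2\bar m}\to\langle\mathcal U\rangle$ that sums, over $c$, the $c$-th coordinate of the $c$-th vector. Its domain is a direct sum of $T$ copies of $\mathcal U^{2m}$, one for each subsystem. By Lemma 5(c), its kernel contains the range of $F[\mathsf B_i]^\top$ in the $i$-th copy. Lemma 5(d) now gives $\dim\langle\mathcal U\rangle\le\bar m\dim\mathcal U$. This contradicts Lemma 1.

*Step 2. The family $F(f):\mathcal R\to\mathcal T_{\nu-\kappa}$, $\tau\mapsto f\tau$, is doubling.*

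Let $\mathcal R_1\subset\mathcal R$ and $\mathcal Q_0=\mathcal P_\kappa\mathcal R_1$. Define

$$\mathcal Q_k=\{\tau\in\mathcal T_{\nu-\kappa+k}:\mathcal P_k\tau\subset\mathcal Q_0\}=(\mathcal P_k\mathcal Q_0^\perp)^\perp.$$

For any space $\mathcal V$ of polynomial vectors, $\mathcal P_{k+1}\mathcal V=\mathcal P_k\mathcal V+\lambda\mathcal P_k\mathcal V$, and both summands contain $\lambda\mathcal P_{k-1}\mathcal V$. Thus $\dim\mathcal P_k\mathcal V$ is concave in $k$, and $\dim\mathcal Q_k$ is convex. In particular,
$$\dim\mathcal Q_0+\dim\mathcal Q_{2\kappa}\ge2\dim\mathcal Q_\kappa.$$

Now $\mathcal P_\kappa\mathcal Q_{2\kappa}\subset\mathcal Q_\kappa$ and $\mathcal R_1\subset\mathcal Q_\kappa\cap\ker\omega$. Step 1 therefore gives
$$\dim\mathcal Q_{2\kappa}\le2(\dim\mathcal Q_\kappa-\dim\mathcal R_1).$$
Together, these inequalities yield $\dim\mathcal Q_0\ge2\dim\mathcal R_1$.

*Step 3. Inequality (3) holds.*

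Put $\mathcal N_0=\mathcal S+\sum h_i\mathcal S$ and $\mathcal N=\mathcal N_0+\langle\omega(\mathcal T_\nu)\rangle$. Since $\mathcal N\ne0$, Lemma 1 gives

$$\dim\mathcal N>\bar m\big((\nu+1)\dim\mathcal E-\dim\mathcal R\big).\tag{A1}$$

Let $\phi$ be a complex linear functional on $\mathcal N$ that vanishes on $\mathcal N_0$, and extend it to $\mathbb D$. Multiply the basic trajectory on the right by $\xi\in\mathcal E$, and apply $\phi$ to every coefficient. This gives a complex polynomial trajectory of each subsystem with $u=y=0$.

By Lemma 5(b), its internal signal is $\mathsf A_if_i(\xi)$, in which $f_i\in(\mathcal T_{\nu-\kappa}^b)^*$. The $f_i$ determine $\phi$ on $\mathcal N$. Since $\omega(\mathcal R)=0$, each $f_i$ annihilates the range of $F[\mathsf A_i]$, with $F$ as in Step 2. Lemma 5(d) yields

$$\dim\mathcal N-\dim\mathcal N_0\le Tb(\nu-\kappa+1)\dim\mathcal E-\bar m\dim\mathcal R.\tag{A2}$$

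Subtracting (A2) from (A1), and using $b\kappa=p\nu$, gives
$$\dim\mathcal N_0>\bar p(2\nu+1)\dim\mathcal E=M\dim\mathcal S.$$

It remains to exclude reconstruction. The Markov parameters are formulas in $h$. So are the values $H(\mu)=Y(\mu)U(\mu)^{-1}$, because $U(\mu)$ is invertible. Indeed, $U(\mu)\xi=0$ implies $X(\mu)\xi=0$. Division by $\lambda-\mu$ then gives a polynomial trajectory with input degree below $\nu$, which forces $\xi=0$.

Finally, $M=T^2p(2n+p)>\bar m^2$, so Lemma 2(b) applies. ◇

Two further lemmas prepare for Theorem 5. For $m$-dimensional subspaces of $\mathbb C^{2m}$ with orthogonal projectors $P$ and $P'$, call $m-\operatorname{tr}(PP')$ their *separation*. Their annihilators have the same separation.

**Lemma 6.** Let $\mathcal G_j\subset\mathbb C^{2m}$ be finitely many $m$-dimensional subspaces. Suppose that each has separation below $\delta$ from at most $\ell$ of them, itself included. Let $E_j\subset\mathcal G_j$ have codimension at most $c$.

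Let $\Xi_j$ be subspaces of a finite dimensional space $\mathcal V$. Suppose that, in every quotient of $\mathcal V$, the dimensions of their images sum to at least $t$ times the dimension of the quotient. If $\delta(1-\ell/t)\ge2c$, then
$$\dim\sum_jE_j\otimes\Xi_j\ge m\dim\mathcal V.$$

**Proof.** Choose $\mathcal V_1\ne0$ maximizing $t_1=\sum_j\dim(\Xi_j\cap\mathcal V_1)/\dim\mathcal V_1$, and of minimal dimension $\rho$ among the maximizers. Then $t_1\ge t$, and every proper nonzero subspace of $\mathcal V_1$ has a strictly smaller ratio.

For such a stable family, there is an inner product on $\mathcal V_1$ in which the orthogonal projectors $P_j$ onto $\Xi_j\cap\mathcal V_1$ satisfy $\sum P_j=t_1I$. This is King's criterion [14] for the star quiver.

Let $Q_j$ be the orthogonal projector onto $E_j$, and put $S=t_1^{-1}\sum Q_j\otimes P_j$. Then $\operatorname{tr}S\ge(m-c)\rho$.

The nonnegative numbers $\operatorname{tr}(P_iP_j)$ sum to $t_1^2\rho$. Pairs with separation below $\delta$ contribute at most $\ell t_1\rho$ to this sum. For all other pairs, $\operatorname{tr}(Q_iQ_j)\le m-\delta$. Hence $\operatorname{tr}S^2\le(m-\delta(1-\ell/t_1))\rho$, and
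$$\operatorname{rank}S\ge2\operatorname{tr}S-\operatorname{tr}S^2\ge m\rho.$$

Thus $\sum E_j\otimes\Xi_j$ meets $\mathbb C^{2m}\otimes\mathcal V_1$ in dimension at least $m\rho$. Induction applied to $\mathcal V/\mathcal V_1$ completes the proof. ◇

**Lemma 7.** Let $m'$ be sufficiently large and $n\le(m'/K)^{m'^2}$. There are complex $m'\times m'$ matrices $\Theta_0,\dots,\Theta_n$ of spectral norm at most $4$, such that $\Theta_\tau-\Theta_{\tau-1}$ is supported in row $\tau\bmod m'$ and
$$\|\Theta_\sigma-\Theta_\tau\|_F^2\ge\tfrac13\min\{|\sigma-\tau|,K\}.$$

**Proof.** Start with independent complex Gaussian entries of variance $1/m'$, and resample row $\tau\bmod m'$ at time $\tau$. Each norm bound fails with probability $2^{-\Omega(m')}$ [20].

Put $k=\min\{|\sigma-\tau|,m'\}$. The difference $\Theta_\sigma-\Theta_\tau$ has $km'$ independent nonzero entries of variance $2/m'$. Bounding their density by its maximum, its squared norm is below $\gamma$ with probability at most $(\gamma m'/2)^{km'}/(km')!$. The distance bound therefore fails with probability at most $(\min\{k,K\}/(2k))^{km'}$.

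The failure events involving a given $\Theta_\tau$ thus have total probability at most
$$2^{-\Omega(m')}+2m'2^{-m'}+(n+1)\big(K/(2m')\big)^{m'^2}=2^{-\Omega(m')}.$$
Each event depends on at most $2m'$ sampled rows, and each sampled row occurs in at most $m'$ matrices. For large $m'$, the events sharing a row with any given event therefore have total probability below $1/8$. By the asymmetric Lovász local lemma [18], all failures can be avoided. ◇

**Proof of Theorem 5.**

*Step 1. A path of matrices.* Put $J=10^6$ and $m'=m-K$. For $c=0,\dots,K-1$, let $\chi_c(j)=1$ if $(j-3c)\bmod3K$ lies in $[1,3J-1]$, and let $\chi_c(j)=0$ otherwise. For $-1\le j\le n+1$, define

$$\Gamma_j=\mathrm{diag}\{\chi_0(j),\dots,\chi_{K-1}(j),\Theta_{\lfloor(j+1)/3\rfloor}\}.$$

Successive steps switch one $\chi_c$ off, switch another on, and change one row of $\Theta$. Hence $\Gamma_j-\Gamma_{j-1}=f_jg_j$, with $f_j$ a coordinate column and $g_j$ a nonzero row. Consecutive rows $g_j,g_{j+1}$ have disjoint supports.

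The separation of the graphs of $\Gamma_i$ and $\Gamma_j$ is

$$\big\|(I+\Gamma_j\Gamma_j^*)^{-1/2}(\Gamma_i-\Gamma_j)(I+\Gamma_i^*\Gamma_i)^{-1/2}\big\|_F^2\ \ge\ \frac{\min\{\lfloor|i-j|/3\rfloor,K\}}{867}.\tag{A3}$$

For $0\le j\le n$, put
$$v_j=(I-\boldsymbol\Phi\Gamma_j)^{-1}\boldsymbol\Phi f_j,\qquad w_j=\mathrm{col}(v_j,\ \Gamma_jv_j+f_j)\in\mathscr L.$$

*Step 2. All finite dimensional complex subspaces $\mathcal W_j\subset w_j\mathbb D$ satisfy*

$$\dim\sum_j\mathcal W_j\ge(1-10^{-5})\sum_j\dim\mathcal W_j.\tag{A4}$$

The following consequence of Lemma 1 is used twice. Suppose that spaces $E_i$ of constant rows annihilate subspaces $\Xi_i\subset\mathscr L$ that span a finite dimensional $\mathcal V\neq0$. Then

$$\dim\sum_iE_i\otimes\Xi_i<m\dim\mathcal V,\tag{A5}$$

because this sum lies in the kernel of the surjection $\mathbb C^{1\times2m}\otimes\mathcal V\to\langle\mathcal V\rangle$.

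Write $\mathcal W_I=\sum_{j\in I}\mathcal W_j$. Let $\mathcal U=\sum_j\mathcal W_j$ and $r=\sum_j\dim\mathcal W_j$, and assume $r>0$. Let $I_c=\{j\in[0,n]:\chi_c(j)=1\}$, and call its maximal intervals *windows*.

In a window $I$, the columns $f_j$ are distinct. If $k$ is its last index, then
$$[-\Gamma_k\ \ I_m]w_j=f_j-\sum_{j<l\le k}f_lg_lv_j.$$
The $w_j$ in a window are therefore independent over $\mathbb D$, so $\dim\mathcal W_I=\sum_{j\in I}\dim\mathcal W_j$.

If $i$ is the first index of $I$, then $\mathcal W_I$ is annihilated by the rows $\xi[-\Gamma_i\ \ I_m]$ with $\xi f_j=0$ for all $j\in I$. These rows have codimension at most $3J$ in the annihilator of the graph of $\Gamma_i$. By (A3), the graphs belonging to different windows of $I_c$ have separation at least $10^{12}$. It follows that

$$\dim\mathcal W_{I_c}\ge(1-6\cdot10^{-6})\sum_{j\in I_c}\dim\mathcal W_j.\tag{A6}$$

Indeed, suppose otherwise, and choose $\mathcal V\neq0$ maximizing $t=\sum_I\dim(\mathcal W_I\cap\mathcal V)/\dim\mathcal V$. Then $1-1/t>6\cdot10^{-6}$. By maximality, the spaces $\mathcal W_I\cap\mathcal V$ span $\mathcal V$ and satisfy the quotient condition of Lemma 6. That lemma, with $\ell=1$, $\delta=10^{12}$ and codimension $3J$, contradicts (A5).

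Next let $\gamma_c=\dim(\mathcal W_{I_c}\cap\mathcal W_{[0,n]\setminus I_c})$, and let $\mathcal G_j$ be the row space of $[-\Gamma_j\ \ I_m]$. The space $\sum\mathcal G_j\otimes\mathcal W_j$ splits along the diagonal blocks of $\Gamma_j$. The $c$-th scalar block contributes $\dim\mathcal U+\gamma_c$, and the last block contributes at least $m'\dim\mathcal U$.

A hyperplane of each $\mathcal G_j$ annihilates $w_j$. Passing to these hyperplanes lowers the dimension by at most $r$. Hence (A5) gives $\sum_c\gamma_c<r$.

For a residue $c_0$ modulo $J$, the sets $I_c$ with $c\equiv c_0$ are disjoint, and they miss only the indices $j\equiv3c_0\pmod{3J}$. By averaging, there is a $c_0$ for which the missed dimensions and the corresponding $\gamma_c$ sum to at most $2r/J$. Then (A6) gives

$$\dim\mathcal U\ge\sum_{c\equiv c_0}(\dim\mathcal W_{I_c}-\gamma_c)\ge(1-8\cdot10^{-6})r,$$

which proves (A4).

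*Step 3. The $2n+2$ elements $g_jv_j$ and $g_{j+1}v_j$ form a free tuple.*

Given $\mathcal S$, let $\mathcal N_0$ be the space on the left of (3) for this tuple. Put $\mathcal N=\mathcal N_0+\langle\sum w_j\mathcal S\rangle$ and
$$\mathcal R=\Big\{(u_j)\in\mathcal S^{n+1}:\sum_j w_ju_j=0\Big\}.$$
Lemma 1 gives $\dim\mathcal N>m((n+1)\dim\mathcal S-\dim\mathcal R)$.

Let $\Xi_j\subset\mathcal R^*$ consist of the functionals depending only on $u_j$. Apply (A4) to the coordinate projections of an arbitrary subspace of $\mathcal R$. This verifies the quotient condition of Lemma 6 with $t=10^5$.

The spaces $E_j=\{\mathrm{col}(v,\Gamma_jv):g_jv=g_{j+1}v=0\}$ have dimension $m-2$. By (A3), Lemma 6 applies with $c=2$, $\delta=8$ and $\ell=48000$. Thus $\dim\sum E_j\otimes\Xi_j\ge m\dim\mathcal R$.

A functional $\phi$ on $\mathcal N/\mathcal N_0$ is determined by the maps $u\mapsto\phi(w_ju)$ from $\mathcal S$ to $E_j$. Their sum vanishes on $\mathcal R$. Consequently
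$$\dim\mathcal N-\dim\mathcal N_0\le(m-2)(n+1)\dim\mathcal S-m\dim\mathcal R.$$
Subtraction gives $\dim\mathcal N_0>(2n+2)\dim\mathcal S$, and Lemma 2(a) applies.

*Step 4. Passage to a generic subsystem.* Put $t_0=1$ and $t_j=\lambda/(\lambda+\epsilon^{-5j})$ for $j\ge1$. The TFM

$$\begin{bmatrix}G_{yu}&G_{yv}\\G_{zu}&G_{zv}\end{bmatrix}=\begin{bmatrix}0&0\\0&\Gamma_{-1}\end{bmatrix}+\sum_{j=0}^nt_j\begin{bmatrix}\epsilon^{-3j}\\f_j\end{bmatrix}\begin{bmatrix}\epsilon^{-j}&g_j\end{bmatrix}$$

has a complex realization of order $n$. Comparing powers of $\epsilon$ gives the following limits as $\epsilon\to0$:

$$
\begin{aligned}
(\epsilon^{3j}G_{yv},\,G_{zv},\,\epsilon^jG_{zu})&\to(g_j,\Gamma_j,f_j)&&\text{at }\lambda=\epsilon^{-5j-1},\ 0\le j\le n,\\
(\epsilon^{3j+1}G_{yv},\,G_{zv},\,\epsilon^jG_{zu})&\to(g_{j+1},\Gamma_j,f_j)&&\text{at }\lambda=\epsilon^{-5j-3},\ 0\le j<n.
\end{aligned}
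$$

Apply Lemma 2(c) to $2n+1$ expressions $g(I-\boldsymbol\Phi\Gamma)^{-1}\boldsymbol\Phi f$, with the triples $(g,\Gamma,f)$ as parameters. By Step 3, each of the resulting open sets contains the limit above. Each therefore meets the image of the rational map that sends a subsystem, $2n+1$ frequencies and scale factors to the scaled triples.

Invertible scalar affine changes preserve freeness. By Fubini's theorem, almost every real subsystem thus has $2n+1$ distinct frequencies at which the values of $H(\lambda,\boldsymbol\Phi)$ are free.

Finally, write $H=D+C(\lambda I-A)^{-1}B$ over $\mathbb D$. The $n+1$ columns $B,\dots,A^nB$ are dependent, and so are the rows $C,\dots,CA^n$. Hence Lemma 3 applies with $d=n$. All frequency domain data therefore lie in the skew subfield generated by those $2n+1$ free values. Since $2n+1>m^2$, Lemma 2(b) completes the proof. ◇

## References

[1] T. Zhou and K. Yin, "Global structure identifiability and reconstructibility of an NDS with descriptor subsystems," arXiv:2107.01124.

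[2] T. Zhou, "Structure identifiability of an NDS with LFT parametrized subsystems," arXiv:2005.13429.

[3] H. J. van Waarde, P. Tesi and M. K. Camlibel, "Topology identification of heterogeneous networks: identifiability and reconstruction," arXiv:1909.11054.

[4] J. Gonçalves and S. Warnick, "Necessary and sufficient conditions for dynamical structure reconstruction of LTI networks," *IEEE Trans. Automatic Control*, vol. 53, 2008.

[5] G. Mercère, O. Prot and J. Ramos, "Identification of parameterized gray-box state-space systems: from a black-box linear time-invariant representation to a structured one," *IEEE Trans. Automatic Control*, vol. 59, 2014.

[6] C. Yu, M. Verhaegen, S. Kovalsky and R. Basri, "Identification of structured LTI MIMO state-space models," arXiv:1509.08692.

[7] "Parameter recovery from tangential interpolations for systems with an LFT structure," arXiv:2511.06011.

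[8] S. A. Amitsur, "Rational identities and applications to algebra and geometry," *J. Algebra*, vol. 3, 1966.

[9] P. M. Cohn, *Skew Fields: Theory of General Division Rings*, Cambridge University Press, 1995.

[10] M. Fortin and C. Reutenauer, "Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank," *Sém. Lothar. Combin.*, vol. 52, B52f, 2004.

[11] T. Mai, R. Speicher and S. Yin, "The free field: realization via unbounded operators and Atiyah property," arXiv:1905.08187.

[12] E. Hrushovski, "A new strongly minimal set," *Ann. Pure Appl. Logic*, vol. 62, 1993.

[13] H. Derksen and V. Makam, "On non-commutative rank and tensor rank," arXiv:1606.06701.

[14] A. D. King, "Moduli of representations of finite dimensional algebras," *Quart. J. Math.*, vol. 45, 1994.

[15] A. Lubotzky and E. Zelmanov, "Dimension expanders," *J. Algebra*, vol. 319, 2008.

[16] Z. Dvir, A. Garg, R. Oliveira and J. Solymosi, "Rank bounds for design matrices with block entries and geometric applications," *Discrete Analysis*, 2018.

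[17] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Science*, vol. 12, 2002.

[18] M. Molloy and B. Reed, *Graph Colouring and the Probabilistic Method*, Springer, 2002.

[19] T. Kailath, *Linear Systems*, Prentice Hall, 1980.

[20] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
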